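# Nonparametric classification from $d+1$ random projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that high-dimensional covariates lie on an unknown $d$-dimensional manifold, and that only $m$ random linear measurements of each are recorded. We ask how large $m$ must be for a classifier to attain the minimax rate of the uncompressed problem, under Hölder and margin conditions. Existing guarantees require the projection to be an embedding. We show that for smooth manifolds the answer is exactly $d+1$, although the projected manifold may then cross itself. The rate is attained without logarithmic factors by a weighted vote among thin polynomial patches, which uses no knowledge of the manifold or of the projection. We also give lower bounds, valid for every classifier and every data-independent linear projection, showing that smoothness of the support is essential. Without it, the required number of measurements can be as large as $2d$, and we determine the minimax rate for every $m$, up to a poly-logarithmic factor.

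## 1 Introduction

Random projection is one of the simplest forms of dimension reduction. Each covariate vector $X\in\mathbb R^D$ is replaced by $AX$, where the $m\times D$ matrix $A$ is drawn without reference to the data. This saves storage and computation, and in applications such as compressive imaging it describes how the data are acquired. The usual justification is that high-dimensional data often lie on a manifold of much smaller dimension $d$, whose geometry survives the projection (Baraniuk and Wakin, 2009).

We study the statistical cost of this operation in binary classification. If the regression function is $\beta$-Hölder and satisfies a margin condition with exponent $\alpha$, then the optimal excess risk from $n$ uncompressed observations is of order $n^{-\kappa}$, where
$$
\kappa:=\frac{\beta(1+\alpha)}{2\beta+d}. \tag{1}
$$
This is due to Audibert and Tsybakov (2007) in Euclidean space, and to Reeve and Brown (2017) on manifolds. Reeve and Brown also proved that a nearest neighbour classifier retains the rate after a random projection, provided that $m$ exceeds a bound of order $d\log d$ that depends on the reach of the manifold and the regularity of the marginal distribution. To our knowledge, the least $m$ for which some classifier attains the rate has not been determined.

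Their argument shows that $A$ is bi-Lipschitz on the support of $X$. For a fixed compact manifold, this holds almost surely once $m\ge 2d+1$ (Whitney, 1936). No argument of this type can go below $2d$ in general, since for infinitely many $d$ there are $d$-manifolds that do not embed in $\mathbb R^{2d-1}$. For smaller $m$, distant parts of the manifold, which may carry opposite labels, are projected to sheets that pass through one another. The projection may also be nearly singular along tangent directions.

Our main finding is that $d+1$ measurements nevertheless suffice on every compact smooth manifold, for all $\beta\le1$ and all $\alpha\le d/\beta$. With $d$ measurements, the minimax excess risk does not even tend to zero. More generally, we bound the minimax risk in terms of $m$ and the order $s$ to which the support can be approximated locally by polynomials. For large $d$, the number of measurements needed beyond $d$ is about $\beta(1+\alpha)/s$. For supports with no smoothness, which correspond to $s=1$, our upper and lower bounds match for every $m$, up to a poly-logarithmic factor.

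Further guarantees for learning after a projection that preserves distances are given by Kabán (2015) and Guhaniyogi and Dunson (2016). A separate literature shows that, for $m>d$, a generic linear map is injective outside a null set (Alberti et al., 2019; Barański et al., 2020), with a pointwise Hölder inverse (Barański et al., 2023). The Bayes risk is therefore preserved. These results do not give a learning rate, because the inverse depends on the unknown support and its Hölder constant is not uniform. Schroer et al. (1998) predicted, in the context of chaotic time series, that self-intersections affect a fraction of about $r^{m-d}$ of the neighbourhoods of radius $r$. Methods for learning on intersecting manifolds (Goldberg et al., 2009; Arias-Castro et al., 2011) work with well-conditioned sheets, which a projected manifold need not have.

Our classifier avoids having to identify the sheets. It treats every thin patch as a *specialist* in the sense of Freund et al. (1997), and combines the patches by a vote whose performance is guaranteed on each of them separately. Tosh and Hsu (2022) used specialists in this way for multi-group learning.

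Section 2 sets out the model and the main result, Theorem 1. Section 3 describes the classifier, and Section 4 discusses what remains open. The upper and lower bounds are proved in Sections 5 and 6, and the Appendix verifies our assumptions for manifolds.

We write $\|\cdot\|$ for the Euclidean norm, $B_r(x)$ for the closed ball of radius $r$ about $x$, $\mathcal L$ for Lebesgue measure and $[n]:=\{1,\dots,n\}$. A set is *$r$-separated* if its distinct points are more than $r$ apart. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $m$ and on the parameter $\theta$ introduced below, and never on $n$ or $D$.

## 2 Statistical setting and main result

Let $(X,Y)$ have distribution $P$ on $\mathbb R^D\times\{0,1\}$. Write $\mu$ for the distribution of $X$, $S$ for its support, and $\eta(x):=\mathbb P(Y=1\mid X=x)$. Fix $\theta=(d,s,\alpha,\beta,\Lambda)$, where $d,s\in\mathbb N$, $\beta\in(0,1]$, $\alpha\in[0,d/\beta]$ and $\Lambda\ge1$. Note that $\kappa<1$.

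**Assumption 1 (Dimension).** *For all $x\in S$ and $r\in(0,1]$, we have $\Lambda^{-1}r^d\le\mu(B_r(x))\le\Lambda r^d$.*

The upper bound then holds for all $r>0$.

**Assumption 2 (Geometry).** *For every $x\in S$ there is a polynomial map*
$$
q_x(u)=x+\sum_{1\le|\gamma|\le s-1}a_\gamma u^\gamma
$$
*from $\mathbb R^d$ to $\mathbb R^D$, with $\|a_\gamma\|\le\Lambda$ for each multi-index $\gamma$, having the following property. For every $y\in S$, there is $u\in\mathbb R^d$ with $\|u\|\le\|y-x\|$ and $\|y-q_x(u)\|\le\Lambda\|y-x\|^s$.*

This assumption is vacuous when $s=1$. With $s=2$, it holds for subsets of manifolds whose reach is bounded below. For subsets of a compact $C^\infty$ manifold, it holds for every $s$ with a suitable $\Lambda$; see Lemma 11.

**Assumption 3 (Margin).** *For all $\zeta>0$, we have $\mu(|\eta-1/2|\le\zeta)\le\Lambda\zeta^\alpha$.*

**Assumption 4 (Smoothness).** *For all $x,y\in S$, we have $|\eta(x)-\eta(y)|\le\Lambda\|x-y\|^\beta$.*

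Assumption 3 goes back to Mammen and Tsybakov (1999). Let $\mathcal P_\theta$ be the class of distributions satisfying Assumptions 1–4.

A *sketch* is a random $m\times D$ matrix $A$ that is independent of the data. It is *Gaussian* if its entries are independent and standard normal. Given independent pairs $(X_i,Y_i)\sim P$, we observe $Z_i:=AX_i$ and $Y_i$ for $i\in[n]$. A classifier $\hat f:\mathbb R^m\to\{0,1\}$ may depend on these observations and on $A$. We compare it with the Bayes classifier for the *uncompressed* covariate, so its excess risk is
$$
\mathcal E(\hat f):=\int|2\eta(x)-1|\,\mathbf 1\bigl\{\hat f(Ax)\ne\mathbf 1_{\{\eta(x)\ge1/2\}}\bigr\}\,d\mu(x).
$$
The minimax risk is
$$
\mathfrak R_{n,m}:=\inf_{A,\hat f}\ \sup_{P\in\mathcal P_\theta}\mathbb E\,\mathcal E(\hat f),
$$
where the infimum is over all distributions of the sketch and all classifiers. The expectation is over both the sketch and the sample.

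For $m>d$, define
$$
k:=m-d,\qquad\lambda_{\rm L}:=\frac{sk}{d},\qquad\lambda_{\rm U}:=\frac{sk}{d+(s-1)k}.
$$

**Theorem 1.** *There is $\Lambda_0$, depending only on $(d,s,\alpha,\beta)$, such that the following hold for $\Lambda\ge\Lambda_0$, $n\ge2$ and $D>\max(m,d)$.*

*(a) If $m\le d$, then $\mathfrak R_{n,m}\ge c$.*

*(b) If $m>d$, then*
$$
c\,n^{-\min(\kappa,\lambda_{\rm L})}\ \le\ \mathfrak R_{n,m}\ \le\
\begin{cases}Cn^{-\kappa}&\text{if }\lambda_{\rm U}>\kappa,\\ Cn^{-\lambda_{\rm U}}(\log n)^{2m+2\alpha+4}&\text{if }\lambda_{\rm U}\le\kappa.\end{cases} \tag{2}
$$

Let $m^*$ be the least $m$ for which $\sup_D\mathfrak R_{n,m}=O(n^{-\kappa})$.

**Corollary 2.** *For $\Lambda\ge\Lambda_0$,*
$$
\Bigl\lceil\frac{\kappa d}{s}\Bigr\rceil\ \le\ m^*-d\ \le\ \Bigl\lfloor\frac{\kappa d}{s-(s-1)\kappa}\Bigr\rfloor+1. \tag{3}
$$
*In particular:*

*(i) if $s>(d-1)\kappa/(1-\kappa)$, then $m^*=d+1$;*

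*(ii) if $s\ge2$ and $\alpha\beta\le1$, then $m^*=d+1$;*

*(iii) if $s=1$ and $\kappa d\notin\mathbb N$, then $m^*=d+\lceil\kappa d\rceil$;*

*(iv) if $\beta(1+\alpha)/s\notin\mathbb N$ and $d$ is sufficiently large in terms of $(s,\alpha,\beta)$, then $m^*=d+\lceil\beta(1+\alpha)/s\rceil$.*

Since $s$ may be taken arbitrarily large on a compact $C^\infty$ manifold, part (i) answers the question posed in the introduction. The constant in the risk bound then depends on finitely many derivatives of the manifold. Part (ii) shows that when $\alpha\beta\le1$, which includes every $\alpha\le1$, the same number of measurements suffices uniformly over manifolds of a given reach. The right-hand side of (3) never exceeds $d$, so $2d$ measurements suffice in all cases.

Part (iii) shows that a classifier must use the geometry of the support in order to reach $d+1$ in general. For example, when $\alpha=\beta=1$ and $d\ge3$, we have $m^*=d+2$ for $s=1$ and $m^*=d+1$ for $s=2$. When $\alpha\beta=d$, the value of $m^*$ falls from $2d$ to $d+1$ as $s$ increases.

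In comparing these results with those of Reeve and Brown (2017), we note that they also treat multi-class costs and sub-Gaussian matrices, and that their margin condition allows $\eta$ to equal $1/2$ on a set of positive measure when $\alpha>0$. We do not consider these extensions.

## 3 Methodology and upper bound

We begin informally, with the case where $|\eta-1/2|$ is bounded away from zero. A piece of $S$ of radius $r$ is projected into a curved patch of length about $r$ and thickness about $r^s$. On average, distant parts of $S$ supply only a fraction $r^{sk}$ of the mass in this patch. However, many other patches pass through a given test point, and some of them collect observations from other sheets.

We let all well-populated patches vote. On any given patch, the vote does as well as the label of that patch, up to a mass of about $1/n$, which is a fraction $1/(nr^d)$ of the patch. Moreover, the vote is unanimous unless another sheet comes within distance about $r$, an event of probability about $r^k$. Balancing $r^{sk}$ against $r^k/(nr^d)$ leads to the exponent $\lambda_{\rm U}$. To handle smaller margins, we repeat the construction at a sequence of scales.

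For the formal description, let $N:=\lfloor n/2\rfloor$ and $\bar d:=d+(s-1)k$. For $j\in\mathbb N$, set
$$
R_j:=\Bigl(\frac{2^{j\bar d}}{N}\Bigr)^{1/(2\beta+d)},\qquad r_j:=2^{-j}R_j,\qquad\epsilon_j:=2^{-js}R_j,\qquad\delta_j:=j^2R_j^\beta,
$$
so that
$$
Nr_j^d\delta_j^2=j^4\,2^{j(s-1)k}. \tag{4}
$$
Let $J$ be the number of $j\in\mathbb N$ with $\delta_j\le1/2$. For $j\in[J]$, we have $R_j\le1$ and $r_j^s\le\epsilon_j\le r_j$.

A *patch at level $j$* is a set
$$
K_\psi:=\bigl\{z\in\mathbb R^m:\|z-\psi(v)\|\le j\epsilon_j\text{ for some }v\in\mathbb R^d\text{ with }\|v\|\le1\bigr\}.
$$
Here $\psi:\mathbb R^d\to\mathbb R^m$ is a polynomial map of degree at most $s-1$ whose coefficients lie in $\epsilon_j\mathbb Z^m$, and whose non-constant coefficients have norm at most $jr_j$.

Given $j\in[J]$ and a threshold $t\in[0,1]$, we estimate whether $\eta$ exceeds $t$ in two steps. The first uses the first $N$ observations. We *retain* a level-$j$ patch $K$ if it contains at least $Nr_j^d/j$ of $Z_1,\dots,Z_N$, and give it the label
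$$
b_K:=\mathbf 1\Bigl\{\sum_{i=1}^N(Y_i-t)\mathbf 1_K(Z_i)\ge0\Bigr\}.
$$

The second step uses the next $N$ observations. Partition $\mathbb R^m$ into a grid of cubes of side $r_j$. For each cube $Q$ and each retained patch $K$ that meets it, set $w_1(K,Q):=1$. For $i\in[N]$ and $z\in Q$, let
$$
\pi_i(z):=\frac{\sum_{K\ni z}w_i(K,Q)\,b_K}{\sum_{K\ni z}w_i(K,Q)},
$$
where the sums are over retained patches and $0/0:=0$. The weights are updated by
$$
w_{i+1}(K,Q):=w_i(K,Q)\Bigl[1+\frac{\delta_j}{4}\mathbf 1_{K\cap Q}(Z_{N+i})\{b_K-\pi_i(Z_{N+i})\}(Y_{N+i}-t)\Bigr]. \tag{5}
$$
This is the Prod update of Cesa-Bianchi et al. (2007), in the form given by Gaillard et al. (2014). Running it separately in each cube avoids a factor of $\log n$. Define
$$
\bar\pi:=\frac1N\sum_{i=1}^N\pi_i,\qquad\hat f_{j,t}:=\mathbf 1_{\{\bar\pi\ge1/2\}}.
$$

To classify $z$, find the largest $j\in[J]$ for which
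$$
\hat f_{j,1/2+\delta_j}(z)=\hat f_{j,1/2-\delta_j}(z),
$$
and let $\hat f_{\rm patch}(z)$ be the common value. If there is no such $j$, set $\hat f_{\rm patch}(z):=0$. Stopping at the first scale that determines a sign is a Lepski-type device, used for nearest neighbours by Balsubramani et al. (2019) and Reeve et al. (2021).

**Theorem 3.** *Let $A$ be Gaussian, with $m>d$. For every $\Lambda\ge1$, $D\in\mathbb N$ and $n\ge2$, the quantity $\sup_{P\in\mathcal P_\theta}\mathbb E\,\mathcal E(\hat f_{\rm patch})$ is at most the right-hand side of (2).*

The classifier depends on $(d,s,\beta)$, but not on $\alpha$, $\Lambda$ or $S$, and it sees $A$ only through the projected data.

## 4 Conclusion

On smooth manifolds, one measurement beyond the intrinsic dimension is enough for rate-optimal classification, and it cannot be dispensed with. For less regular supports, the number of measurements is governed by a trade-off between the regularity of the support and the speed of the uncompressed rate.

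Our results leave one gap. When $s\ge2$ and $\lambda_{\rm U}<\kappa$, the exponents in (2) differ, so we do not determine the exact rate. Correspondingly, (3) does not identify $m^*$ for every finite $s$. We conjecture that the lower bound is sharp up to logarithmic factors. The number of patches, though polynomial in $n$ for fixed $(d,s,m)$, is also large, and a more practical algorithm would be of interest.

## 5 Proofs of Theorem 3 and the upper bound in Theorem 1

Throughout this section, $A$ is Gaussian, $k\ge1$ and $P\in\mathcal P_\theta$. We first control $\hat f_{j,t}$ on a small ball, and then combine the levels.

### 5.1 Error of the weighted vote on a small ball

**Proposition 4.** *Let $j\in[J]$, $t\in[0,1]$ and $x\in S$, with $|\eta(x)-t|\ge\delta_j$. Then*
$$
\mathbb E\,\mu\bigl\{y\in B_{r_j}(x):\hat f_{j,t}(Ay)\ne\mathbf 1_{\{\eta(x)>t\}}\bigr\}\le Cj^{2m+1}2^{-jsk}r_j^d.
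$$

We prove this through four lemmas. We treat the case $\eta(x)\ge t+\delta_j$; the other case follows by the same argument with the labels interchanged. We drop the subscript $j$ from $R_j,r_j,\epsilon_j,\delta_j$. Since $\mu(B_r(x))\le\Lambda r^d$, the proposition is trivial for bounded $j$. We may therefore assume that
$$
j\ge\max\bigl(4\Lambda,\ s^d\sqrt m\bigr)\qquad\text{and}\qquad s^d\Lambda2^{-j}\le1/2. \tag{6}
$$
Then $\Lambda R^\beta\le\delta/2$, so Assumption 4 gives
$$
\eta(y)-t\ge\frac\delta2-\Lambda\|y-x\|^\beta\,\mathbf 1_{\{\|y-x\|>R\}}\qquad\text{for all }y\in S. \tag{7}
$$

A polynomial of degree at most $s-1$ in $d$ variables has at most $s^d$ coefficients. Hence every level-$j$ patch has diameter at most $C_0jr$, where $C_0:=2(s^d+1)$. If $K_\psi$ meets a given set of diameter at most $C_0jr$, then each coefficient of $\psi$ takes one of at most $(Cjr/\epsilon)^m$ values. Since $r/\epsilon=2^{j(s-1)}$, it follows that
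$$
\text{at most }2^{Cj}\text{ patches meet any given patch or grid cube.} \tag{8}
$$
We also use the Gaussian bounds, valid for $v\ne0$ and $\zeta>0$,
$$
\mathbb P(\|Av\|\le\zeta)\le C(\zeta/\|v\|)^m,\qquad\mathbb P(\|Av\|>\zeta\|v\|)\le Ce^{-\zeta^2/4}. \tag{9}
$$

The first lemma bounds the probability that another sheet comes close to $Ax$. Its proof uses chaining, in the manner of Indyk and Naor (2007), arranged to give the exponent $m-d$ with no dependence on $D$.

**Lemma 5.** *For $R'\ge r$ and $L\ge1$,*
$$
\mathbb P\bigl(\exists\,y\in S:\ \|y-x\|>R',\ \|A(y-x)\|\le Lr\bigr)\le CL^m(r/R')^k.
$$

*Proof.* For $i\ge0$, let $\mathcal N_i$ be a maximal $2^{-i}r$-separated subset of $S\setminus B_{R'}(x)$. The balls of radius $2^{-i-1}r$ about its points are disjoint. By Assumption 1 and a decomposition into dyadic shells,
$$
\sum_{v\in\mathcal N_i}\|v-x\|^{-m}\le\frac{C2^{id}}{r^d}\int_{\|y-x\|>R'/2}\|y-x\|^{-m}\,d\mu(y)\le\frac{C2^{id}}{r^d(R')^k}. \tag{10}
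$$
For $i\ge1$, give each $v\in\mathcal N_i$ a parent $v'\in\mathcal N_{i-1}$ with $\|v-v'\|\le2^{1-i}r$. Call $v\in\mathcal N_i$ *exposed* if $i=0$, or if $\|A(v-v')\|>2^{-i/2}r$.

Suppose that $y$ is as in the statement. Choose $i$ so large that $2^{-i}\|A\|_{\rm op}\le1$, and choose a point of $\mathcal N_i$ within $2^{-i}r$ of $y$. Follow parents from this point until first reaching an exposed point $v$. Then
$$
\|A(v-x)\|\le Lr+r+r\sum_{l\ge1}2^{-l/2}\le5Lr.
$$

Now fix $i\ge1$ and $v\in\mathcal N_i$, and put $e_v:=(v-x)/\|v-x\|$ and $g:=Ae_v$. Write $v-v'=2^{1-i}r(ae_v+w)$, where $|a|\le1$, $\|w\|\le1$ and $w\perp e_v$. The vectors $g$ and $Aw$ are independent, and $v$ can be exposed only if $\|g\|+\|Aw\|>2^{i/2-1}$. Therefore
$$
\begin{aligned}
\mathbb P\bigl(v\text{ exposed},\ \|A(v-x)\|\le5Lr\bigr)
&\le\exp(-2^{i/2-1})\;\mathbb E e^{\|Aw\|}\;\mathbb E\bigl[e^{\|g\|}\mathbf 1_{\{\|g\|\le5Lr/\|v-x\|\}}\bigr]\\
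&\le C\exp(-2^{i/2-1})\Bigl(\frac{Lr}{\|v-x\|}\Bigr)^m.
\end{aligned}
$$
The last step holds because the product of $e^{\|\cdot\|}$ and the standard Gaussian density is bounded. The same bound holds for $i=0$, by (9). Summing over $v$ using (10), and then over $i$, proves the lemma. ∎

Let $H(R')$ denote the event in Lemma 5 with $L=2C_0j$. Then
$$
\mathbb P\bigl(H(R)\bigr)\le Cj^m2^{-jk},\qquad\mathbb P\bigl(H(2^{js}R)\bigr)\le Cj^m2^{-jsk}. \tag{11}
$$
Write $\nu$ for the distribution of $AX$ given $A$. We next find a patch that covers almost all of the projection of $S\cap B_r(x)$ and receives little mass from other sheets.

**Lemma 6.** *There exist an event $G$, a level-$j$ patch $K$ and a random variable $W\ge0$, all determined by $A$, with*
$$
\mathbb P(G^c)\le Cj^{m+1}2^{-jsk},\qquad\mathbb E(W\mathbf 1_G)\le Cj^{m+1}2^{-jsk}\delta r^d,
$$
*such that the following hold on $G$:*

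*(i) $Ax\in K$, and $\mu\{y\in B_r(x):Ay\notin K\}\le2^{-jsk}\mu(B_r(x))$;*

*(ii) $\nu(K)\ge r^d/(2\Lambda)$ and $W\le\delta\nu(K)/4$;*

*(iii) for every measurable $g:\mathbb R^m\to[0,1]$,*
$$
\int\mathbf 1_K(Ay)\,g(Ay)\{\eta(y)-t\}\,d\mu(y)\ge\frac\delta2\int_Kg\,d\nu-W.
$$

*Proof.* Take $q=q_x$ from Assumption 2, and let $G_1$ be the event that $\|Aa_\gamma\|\le j/2$ for every $\gamma$. By (9), $\mathbb P(G_1^c)\le Ce^{-cj^2}$.

On $G_1$, let $\psi$ be obtained by rounding each coefficient of $v\mapsto Aq(rv)$ to the nearest point of $\epsilon\mathbb Z^m$. Each coefficient moves by at most $\sqrt m\,\epsilon/2$. By (6), the non-constant coefficients of $\psi$ have norm at most $jr$, and
$$
\sup_{\|v\|\le1}\|\psi(v)-Aq(rv)\|\le j\epsilon/2. \tag{12}
$$
Thus $K:=K_\psi$ is a patch containing $Ax$. Off $G_1$, let $K$ be any fixed patch.

For $y\in S\cap B_r(x)$, Assumption 2 gives $u$ with $\|u\|\le r$ and $\|y-q(u)\|\le\Lambda r^s\le\Lambda\epsilon$. On $G_1$, (12) shows that $Ay\in K$ unless $\|A(y-q(u))\|>j\epsilon/2$. Hence $\mathbb P(G_1,\,Ay\notin K)\le Ce^{-cj^2}$. Let $G_2$ be the event that the inequality in (i) holds. By Fubini's theorem and Markov's inequality,
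$$
\mathbb P(G_1\setminus G_2)\le C2^{jsk}e^{-cj^2}\le C2^{-jsk}.
$$

Next, fix $y$ with $\|y-x\|>R$. Let $\mathcal U$ be an $\epsilon$-net of the ball of radius $r$ about the origin in $\mathbb R^d$, consisting of at most $(3r/\epsilon)^d$ points of that ball. On $G_1$, the map $Aq$ is $Cj$-Lipschitz on the ball. So $Ay\in K$ implies that $\|A(y-q(u))\|\le Cj\epsilon$ for some $u\in\mathcal U$. By (6), we have $\|q(u)-x\|\le s^d\Lambda r\le R/2$, and hence $\|y-q(u)\|\ge\|y-x\|/2$. A union bound and (9) now give
$$
\mathbb P(G_1,\ Ay\in K)\le Cj^mr^d\epsilon^k\|y-x\|^{-m}.
$$
Define
$$
W:=\int_{R<\|y-x\|\le2^{js}R}\Lambda\|y-x\|^\beta\,\mathbf 1_K(Ay)\,d\mu(y).
$$
The domain consists of $js$ dyadic shells. Since $\beta\le1\le k$, the integral of $\|y-x\|^{\beta-m}$ over each shell is at most $CR^{\beta-k}$. Therefore
$$
\mathbb E(W\mathbf 1_{G_1})\le Cj^{m+1}r^d\epsilon^kR^{\beta-k}\le Cj^{m+1}2^{-jsk}\delta r^d.
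$$

Let
$$
G:=G_1\cap G_2\cap H(2^{js}R)^c\cap\{W\le\delta r^d/(8\Lambda)\}.
$$
The bound on $\mathbb P(G^c)$ follows from the estimates above, (11) and Markov's inequality. Parts (i) and (ii) hold by construction, since $2^{-jsk}\le1/2$. On $G$, no $y\in S$ with $\|y-x\|>2^{js}R$ has $Ay\in K$, so (iii) follows from (7). ∎

Let $F$ be the event that $K$ is retained with label 1. Let $F'$ be the event that every retained patch meeting $K$ has label 1.

**Lemma 7.** *On $G$, we have $\mathbb P(F^c\mid A)\le C2^{-jsk}$. On $G\setminus H(R)$, we also have $\mathbb P((F')^c\mid A)\le C2^{-jsk}$.*

*Proof.* Condition on $A$, and suppose that $G$ holds. The number of $Z_1,\dots,Z_N$ in $K$ has mean $N\nu(K)\ge Nr^d/(2\Lambda)\ge2Nr^d/j$. By (4), $Nr^d\ge j^4$. The Chernoff bound therefore shows that $K$ is retained except with probability at most $e^{-cj^4}$.

The variables $(Y_i-t)\mathbf 1_K(Z_i)$ take values in an interval of length 1 and have variance at most $\nu(K)$. By Lemma 6(ii), and Lemma 6(iii) with $g=1$, their mean is at least $\delta\nu(K)/4$. By Bernstein's inequality and (4), their sum is non-positive with probability at most
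$$
\exp\{-N\delta^2\nu(K)/40\}\le e^{-cj^4}.
$$
This proves the first claim.

Every patch that meets $K$ lies in $B_{2C_0jr}(Ax)$. If $H(R)$ fails, then each $Z_i$ in such a patch has $X_i\in B_R(x)$, and hence $\eta(X_i)\ge t+\delta/2$ by (7). Condition also on $X_1,\dots,X_N$, which determines the retained patches. By Hoeffding's inequality and (4), each retained patch meeting $K$ has label 0 with probability at most
$$
\exp\{-Nr^d\delta^2/(2j)\}\le e^{-j^3/2}.
$$
The second claim follows from (8) and a union bound. ∎

The last lemma applies however the other patches are labelled.

**Lemma 8.** *Let $\mathcal F$ be the $\sigma$-algebra generated by $A$ and the first $N$ observations. On $G\cap F$,*
$$
\mathbb E\Bigl[\int_K(1-\bar\pi)\,d\nu\Bigm|\mathcal F\Bigr]\le\frac{4W}{\delta}+Cj^{m+1}2^{-j(s-1)k}r^d.
$$

*Proof.* All weights remain positive. By the definition of $\pi_i$, the update (5) leaves the total weight attached to each cube unchanged. Hence (8) gives $\log w_{N+1}(K,Q)\le Cj$ for each of the at most $Cj^m$ cubes $Q$ that meet $K$. Put
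$$
v_i:=\frac\delta4\,\mathbf 1_K(Z_{N+i})\{1-\pi_i(Z_{N+i})\}(Y_{N+i}-t).
$$
Summing over the cubes, and using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain
$$
\sum_{i=1}^N(v_i-v_i^2)\le Cj^{m+1}.
$$
Condition on $\mathcal F$ and on all observations with index less than $N+i$. By Lemma 6(iii), the conditional mean of $v_i$ is at least
$$
\frac{\delta^2}{8}\int_K(1-\pi_i)\,d\nu-\frac{\delta W}{4}.
$$
The conditional mean of $v_i^2$ is at most $(\delta^2/16)\int_K(1-\pi_i)\,d\nu$. Consequently,
$$
\frac{N\delta^2}{16}\,\mathbb E\Bigl[\int_K(1-\bar\pi)\,d\nu\Bigm|\mathcal F\Bigr]\le\frac{N\delta W}{4}+Cj^{m+1},
$$
and the lemma follows from (4). ∎

*Proof of Proposition 4.* The measure to be bounded never exceeds $\Lambda r^d$. By Lemmas 6 and 7, the events $G^c$, $G\setminus F$ and $G\setminus(H(R)\cup F')$ therefore contribute at most $Cj^{m+1}2^{-jsk}r^d$ to its expectation. On $G$, the points $y\in B_r(x)$ with $Ay\notin K$ contribute at most $\Lambda2^{-jsk}r^d$.

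It remains to consider points with $Ay\in K$. On $G\cap F\cap F'$, we have $\bar\pi=1$ throughout $K$, so none of them is misclassified. On $G\cap F\cap H(R)$, we use the inequality $\mathbf 1\{\hat f_{j,t}=0\}\le2(1-\bar\pi)$. By Lemma 8, the contribution of this event is at most
$$
\frac{8\,\mathbb E(W\mathbf 1_G)}{\delta}+Cj^{m+1}2^{-j(s-1)k}r^d\,\mathbb P\bigl(H(R)\bigr).
$$
By Lemma 6 and (11), this is at most $Cj^{2m+1}2^{-jsk}r^d$. ∎

### 5.2 Completion of the proofs

*Proof of Theorem 3.* Points with $|\eta-1/2|\le2\delta_1$ contribute at most $4\delta_1\,\mu(|\eta-1/2|\le2\delta_1)$ to the excess risk.

Suppose that $\eta(y)-1/2>2\delta_1$, and let $i\in[J]$ be the largest index with $\eta(y)-1/2>2\delta_i$. If $\hat f_{i,1/2+\delta_i}(Ay)=1$, and $\hat f_{j,1/2-\delta_j}(Ay)=1$ for all $j\in\{i,\dots,J\}$, then $\hat f_{\rm patch}(Ay)=1$. The analogous statement holds when $\eta(y)-1/2<-2\delta_1$. Hence, if $|\eta(y)-1/2|>2\delta_1$ and $y$ is misclassified, there are $j\in[J]$ and $t\in\{1/2-\delta_j,1/2+\delta_j\}$ with
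$$
|\eta(y)-1/2|\le2\delta_{j+1},\qquad|\eta(y)-t|\ge\delta_j,\qquad\hat f_{j,t}(Ay)\ne\mathbf 1_{\{\eta(y)>t\}}.
$$

Fix $j$ and $t$, and take a maximal $r_j$-separated subset of
$$
\{y\in S:|\eta(y)-1/2|\le2\delta_{j+1},\ \eta(y)\ge t+\delta_j\}.
$$
The balls of radius $r_j$ about its points cover this set, and Proposition 4 applies to each of them. The balls of radius $r_j/2$ are disjoint. On their intersections with $S$, we have $|\eta-1/2|\le2\delta_{j+1}+\Lambda r_j^\beta\le C\delta_j$. By Assumption 1, the number of balls is therefore at most $Cr_j^{-d}\mu(|\eta-1/2|\le C\delta_j)$.

The points with $\eta\le t-\delta_j$ are treated in the same way. We conclude that
$$
\mathbb E\,\mathcal E(\hat f_{\rm patch})\le C\sum_{j=1}^{\max(J,1)}j^{2m+1}2^{-jsk}\,\delta_j\,\mu\bigl(|\eta-1/2|\le C\delta_j\bigr). \tag{13}
$$
Now $\delta_j^{1+\alpha}=j^{2+2\alpha}2^{j\bar d\kappa}N^{-\kappa}$ and $sk=\bar d\lambda_{\rm U}$. By Assumption 3, the right-hand side of (13) is at most
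$$
CN^{-\kappa}\sum_{j=1}^{\max(J,1)}j^{2m+2\alpha+3}\,2^{j\bar d(\kappa-\lambda_{\rm U})}.
$$
If $\lambda_{\rm U}>\kappa$, the sum is bounded. Otherwise, since $2^{J\bar d}\le N$, it is at most $CN^{\kappa-\lambda_{\rm U}}(\log n)^{2m+2\alpha+4}$. ∎

The upper bound in Theorem 1 is an immediate consequence.

**Remark (Regression).** The proofs above remain valid for $Y\in[0,1]$, with $\eta(x)=\mathbb E(Y\mid X=x)$. The bound (13), which does not use Assumption 3, also holds with any $t_0\in[0,1]$ in place of the central threshold $1/2$. For this we set $\hat f_{j,t}:=1$ when $t<0$ and $\hat f_{j,t}:=0$ when $t>1$. Call the resulting classifier $\hat f^{t_0}$, and put $\hat\eta:=\int_0^1\hat f^{t_0}\,dt_0$. Then
$$
\{\hat\eta(Ax)-\eta(x)\}^2\le2\int_0^1|\eta(x)-t_0|\,\mathbf 1\bigl\{\hat f^{t_0}(Ax)\ne\mathbf 1_{\{\eta(x)\ge t_0\}}\bigr\}\,dt_0.
$$
Since $\int_0^1\mu(|\eta-t_0|\le\zeta)\,dt_0\le2\zeta$, the mean squared error satisfies the upper bound in (2) with $\alpha=1$. Thus, when $s\ge2$, the classical rate $n^{-2\beta/(2\beta+d)}$ is attained from $d+1$ projections.

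## 6 Proof of the lower bound in Theorem 1

The two exponents in the lower bound come from separate constructions.

### 6.1 Difficulty of separating the sheets

A sample of size $n$ locates a $C^s$ manifold only to within about $n^{-s/d}$; see Aamari and Levrard (2019). We turn this uncertainty into classification error by using two sheets with opposite labels.

**Lemma 9.** *Let $m=d+k$ with $0\le k\le d$, and let $D\ge m+1$. If $\Lambda$ is sufficiently large in terms of $(d,s,\alpha)$, then $\mathfrak R_{n,m}\ge cn^{-sk/d}$.*

*Proof.* Let $\ell:=\lceil(2n)^{1/d}\rceil$ and $\rho:=1/\ell$. Fix a $C^\infty$ function $\phi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals 1 on $[1/4,3/4]^d$. For $b\in\{0,1\}$ and $v\in\{0,\dots,\ell-1\}^d$, let $\xi_{b,v}$ be independent and uniform on $[0,1]^k$. Define
$$
\Phi_b(u):=\Pi^b\Bigl(u,\ \rho^s\sum_v\xi_{b,v}\,\phi(u/\rho-v)\Bigr)\in\mathbb R^m,
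$$
where $\Pi$ reverses the order of the coordinates. When $k=0$, the second component is absent.

Let $U:\mathbb R^{m+1}\to\mathbb R^D$ be an independent, uniformly distributed linear isometry. Given $(U,\xi)$, let $P$ be the distribution of $(X,Y)$, where
$$
X:=U\bigl(\Phi_Y(T),\,Y\bigr),
$$
with $Y$ uniform on $\{0,1\}$ and $T$ independent and uniform on $[0,1]^d$. This defines a prior on $P$ that does not depend on the sketch.

We first check that $P\in\mathcal P_\theta$. The derivatives of $\Phi_b$ of orders $1,\dots,s$ are bounded uniformly in $\rho$, and $\|\Phi_b(u)-\Phi_b(u')\|\ge\|u-u'\|$. This gives Assumption 1. For Assumption 2, take $q_x$ to be the Taylor polynomial of degree $s-1$ of the parametrisation of the sheet containing $x$. The two sheets are at distance at least 1, so for $y$ on the other sheet we may take $u=0$. Finally, $\eta$ equals 0 on one sheet and 1 on the other. Assumptions 3 and 4 therefore hold, and the Bayes risk is zero.

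Now condition on $A$, and choose a subspace $\mathcal V\subseteq\ker A$ of codimension $m$ in $\mathbb R^D$. Almost surely, $U^{-1}(\mathcal V)$ is a line in $\mathbb R^{m+1}$, and by rotation invariance this line is uniformly distributed. It is spanned by $(-a,1)$, where $a\in\mathbb R^m$ has density proportional to $(1+\|a\|^2)^{-(m+1)/2}$. Thus
$$
AX=AU(\tilde Z,0),\qquad\text{where }\tilde Z:=\Phi_Y(T)+Ya.
$$

Call $(b,v)$ *empty* if no training observation has $Y_i=b$ and $T_i\in\rho(v+[0,1]^d)$. Any two given pairs are both empty with probability at least $1-n\rho^d\ge1/2$. Let $\mathcal G$ be generated by $A$, $U$, all the $(T_i,Y_i)$, and the $\xi_{b,v}$ for the non-empty pairs. Given $\mathcal G$, the prediction $\hat f(AX)$ is a function of $\tilde Z$, and the remaining $\xi_{b,v}$ are still independent and uniform. Put
$$
\Gamma_b:=\bigcup_{v:\,(b,v)\text{ empty}}\Pi^b\Bigl(\rho\bigl(v+[1/4,3/4]^d\bigr)\times[0,\rho^s]^k\Bigr)\subseteq[0,1]^m.
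$$
For every Borel set $B$ and each $b\in\{0,1\}$,
$$
\mathbb P(\tilde Z\in B,\ Y=b\mid\mathcal G)\ge\tfrac12\rho^{-sk}\,\mathcal L\bigl(B\cap(\Gamma_b+ba)\bigr).
$$
It follows that
$$
\mathbb P\bigl(\hat f(AX)\ne Y\mid\mathcal G\bigr)\ge\tfrac12\rho^{-sk}\,\mathcal L\bigl(\Gamma_0\cap(\Gamma_1+a)\bigr). \tag{14}
$$
The vector $a$ is independent of $(\Gamma_0,\Gamma_1)$, and its density is bounded below on $[-1,1]^m$. By Fubini's theorem, the expectation of the right-hand side of (14) is at least
$$
c\rho^{-sk}\,\mathbb E\bigl[\mathcal L(\Gamma_0)\mathcal L(\Gamma_1)\bigr]\ge c\rho^{-sk}\cdot\tfrac12\,4^{-d}\rho^{2sk}\ge cn^{-sk/d}.
$$
The supremum of the risk over $\mathcal P_\theta$ is at least this prior average. ∎

The bound is not caused by rare sketches. Since $k\le d$, the sets $\Gamma_0$ and $\Gamma_1$ are thin in disjoint sets of coordinates, so the right-hand side of (14) never exceeds $\rho^{sk}/2$. It is therefore of order $\rho^{sk}$ with probability bounded away from zero.

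### 6.2 Difficulty of estimating the regression function, and completion of the proofs

The next bound is essentially that of Audibert and Tsybakov (2007). We verify it for our class using a variant of the construction of Reeve et al. (2021), in which a lattice and a cube occupy opposite orthants.

**Lemma 10.** *If $D\ge d$ and $\Lambda$ is sufficiently large in terms of $(d,\alpha)$, then $\mathfrak R_{n,m}\ge cn^{-\kappa}$.*

*Proof.* We prove the bound for classifiers that see the uncompressed data. We work in a copy of $\mathbb R^d$ inside $\mathbb R^D$, so Assumption 2 holds for every $s$.

Let $h:=n^{-1/(2\beta+d)}$ and $\ell:=\lceil h^{\alpha\beta/d-1}\rceil$, so that $h^{\alpha\beta}\le(\ell h)^d\le2^dh^{\alpha\beta}$. Let $\mu$ be uniform on the union of $I_0:=[-1,0]^d$ and the cubes $I_v:=2hv+[0,h]^d$ for $v\in[\ell]^d$. This union has volume between $1$ and $1+2^d$. A ball of radius $r\le6\sqrt d\,\ell h$ centred in one of the small cubes meets their union in volume at least $cr^d$. A larger ball with the same centre contains $B_{r/2}(0)$. Assumption 1 follows.

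For $\sigma\in\{-1,1\}^{[\ell]^d}$, define
$$
\eta_\sigma(x):=\begin{cases}\frac12+\frac18\sigma_vh^\beta&\text{if }x\in I_v,\ v\in[\ell]^d,\\[2pt] \frac12+\frac18\min(1,\|x\|^\beta)&\text{if }x\in I_0.\end{cases}
$$
The small cubes are at least $h$ apart, and $\|x-y\|\ge\max(\|x\|,h)$ whenever $x\in I_0$ and $y$ lies in a small cube. Hence Assumption 4 holds. For $\zeta<1/8$,
$$
\mu(|\eta_\sigma-1/2|\le\zeta)\le(8\zeta)^{d/\beta}+2^dh^{\alpha\beta}\mathbf 1_{\{h^\beta\le8\zeta\}}\le(1+2^d)(8\zeta)^\alpha.
$$
The final bound is trivial for $\zeta\ge1/8$, so Assumption 3 holds.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the corresponding distributions of the sample is at most $16nh^d(h^\beta/8)^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Assouad's lemma (Yu, 1997) now gives a minimax risk of at least
$$
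ch^\beta\sum_{v\in[\ell]^d}\mu(I_v)\ge ch^{\beta(1+\alpha)}=cn^{-\kappa}.\qquad∎
$$

*Proof of the lower bound in Theorem 1.* If $m\le d$, append zero rows to $A$ until it has $d$ rows, and apply Lemma 9 with $k=0$. If $d<m\le2d$, combine Lemmas 9 and 10. If $m>2d$, then $\lambda_{\rm L}>1>\kappa$, and Lemma 10 suffices. ∎

*Proof of Corollary 2.* By Theorem 1, the rate $n^{-\kappa}$ requires $k\ge1$ and $sk/d\ge\kappa$. It is attained when $\lambda_{\rm U}>\kappa$, which is equivalent to $k\{s-(s-1)\kappa\}>\kappa d$. This proves (3), and parts (i) and (iii) follow.

For (ii), take $k=1$ and observe that
$$
\kappa\le\frac{1+\beta}{2\beta+d}<\frac2{d+1}\le\frac{s}{d+s-1}=\lambda_{\rm U}.
$$
For (iv), both fractions in (3) converge to $\beta(1+\alpha)/s$ as $d\to\infty$. ∎

## Appendix A Auxiliary results

**Lemma 11.** *Let $M$ be a compact $d$-dimensional $C^\infty$ submanifold of $\mathbb R^D$ without boundary, with reach at least $\tau>0$. Suppose that $S\subseteq M$, and that the density of $\mu$ with respect to the volume measure of $M$ lies between two positive constants on $S$. Suppose also that there are $c_0,r_0>0$ such that*
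$$
\operatorname{vol}(S\cap B_r(x))\ge c_0\operatorname{vol}(M\cap B_r(x))\qquad\text{for all }x\in S\text{ and }r\le r_0.
$$
*Then, for every $s\in\mathbb N$, Assumptions 1 and 2 hold for some $\Lambda$. When $s\le2$, we may take $\Lambda$ to depend only on $d$, $\tau$, $c_0$, $r_0$ and the density bounds.*

*Proof.* For $r$ below a fixed fraction of $\tau$, the volume of $M\cap B_r(x)$ lies between two multiples of $r^d$ that depend only on $d$ (see, e.g., Niyogi et al., 2008; Aamari and Levrard, 2019). This gives Assumption 1 for small $r$, and hence for all $r\le1$ after increasing $\Lambda$.

By Federer (1959, Theorem 4.18), for $x,y\in M$, the distance from $y-x$ to the tangent space at $x$ is at most $\|y-x\|^2/(2\tau)$. This is Assumption 2 for $s=2$, with $q_x$ an isometric parametrisation of the tangent plane and $u$ the tangential coordinates of $y-x$.

For general $s$, compactness gives $r_1>0$ such that, for every $x\in M$, the set $M\cap B_{r_1}(x)$ lies in a graph over a ball in the tangent space. The derivatives of these graphs up to order $s$ are bounded uniformly in $x$. Let $q_x$ be the Taylor polynomial of degree $s-1$ of the graph parametrisation. If $\|y-x\|\le r_1$, take $u$ to be the tangential coordinates of $y-x$ and apply Taylor's theorem. Otherwise, take $u=0$ and require $\Lambda\ge r_1^{1-s}$. ∎
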